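\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\allowdisplaybreaks

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Dopt}{\bar{\Delta}^{*}}
\newcommand{\Dst}{\bar{\Delta}_{\mathrm{ST}}}
\newcommand{\Dfr}{\bar{\Delta}_{\mathrm{F}}}

\begin{document}

\title{Retry-Limit Packet Scheduling Policy for Exact AoI Minimization in Resource-Constrained Network}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines the minimum average age of information (AoI) under an average transmission cost constraint for a slotted link with Bernoulli arrivals of rate $0<\lambda<1$, independent erasures of probability $0<\varepsilon<1$, a unit buffer and instantaneous feedback. We show that the minimum over all causal policies is the value of an explicit finite linear program, whose size depends on the budget. It is attained by a policy that gives each packet a retry limit on arrival, and the AoI distribution of this policy is derived. We then prove that the randomized single threshold policy of Ji and Xu is within $3\%$ of the minimum for all such $\lambda$, $\varepsilon$ and every budget, and that it can lose more than $1.27\%$. Furthermore, we find exactly the budgets at which that policy is optimal and its worst additive loss. For fixed $\lambda$ and $\varepsilon$, the minimum is also given in closed form up to an error that is exponentially small in the inverse of the budget.
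\end{abstract}

\section{Introduction}
A remote monitor or controller is useful only while its data are recent, and the age of information (AoI) \cite{kaul} measures how recent they are. If transmissions are free, the preemptive last-generated-first-serve (pLGFS) policy, which always sends the newest packet, minimizes the AoI \cite{bedewy}. A sensor with a limited budget must also decide which packets are worth sending and when to give up on them.

This decision is well understood when one source of difficulty is removed. For packets generated at will, the authors in \cite{ceran} found the optimal tradeoff between AoI and transmission cost over an erasure channel. Policies with two thresholds were developed for relaying in \cite{gu} and for costly sensing in \cite{gong}, and joint sampling and transmission constraints were studied in \cite{banerjee}. For random arrivals, the problem with a price on transmissions was solved without a buffer in \cite{hsu,nino}, and with a buffer but no erasures in \cite{sun20}.

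Less is known when random arrivals, a buffer and erasures are all present. Reference \cite{sun19} showed that the priced problem has an optimal policy with one threshold for each packet age. It bounded these thresholds, derived an approximate Whittle index from the bounds, and left indexability open. Reference \cite{tang} argued for indexability and stated a closed-form index for general age penalties. For the average AoI that index matches the approximation of \cite{sun19}, and Section~\ref{S:num} shows that it is not exact. The work closest to ours is that of Ji and Xu \cite{jixu}. They derived the AoI distribution and the cost of a single threshold policy, gave a lower bound on the AoI, and observed numerically that the policy is nearly optimal. Their lower bound can be smaller than the optimum by a factor approaching four. Later work considered delayed or imperfect feedback \cite{ji24,zhu}.

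In this paper, we solve the problem posed in \cite{jixu} for all arrival and erasure probabilities strictly between zero and one. The main idea is that an optimal policy only accepts or rejects the packets that pLGFS would have delivered. These packets form a renewal process, which reduces the two-dimensional decision problem to a one-dimensional fixed-point equation with finitely many unknowns. We obtain the optimal tradeoff as a finite linear program with no truncation error (Theorem~\ref{T:opt}). We then show that the single threshold policy never loses more than $3\%$ (Theorem~\ref{T:gap}), and that, apart from an initial range of large budgets, it is optimal at only finitely many budgets, which we list (Theorem~\ref{T:exact}). Finally, we give closed-form upper and lower bounds that meet exponentially fast as the budget shrinks (Theorem~\ref{T:tight}). The Lagrangian and linear programming methods are standard \cite{altman}, and the shape of the optimal decision rule is already visible in \cite[Lemmas~2, 3 and~6]{sun19}. Our proofs do not rely on these results.

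\section{System Model}
We use the model of \cite{jixu}. In each slot a packet arrives with probability $\lambda$ and replaces the content of a unit buffer. The transmitter may then send the buffered packet. Each slot is \emph{good} with probability $p=1-\varepsilon$, and a transmission succeeds exactly when its slot is good. Arrivals and channel states are independent of each other and across slots. The transmitter learns the outcome of a transmission at the end of the slot, and a delivered packet leaves the buffer. Throughout, $0<\lambda,\varepsilon<1$, and
\begin{align}
&\alpha=\lambda p,\qquad r=(1-\lambda)\varepsilon,\qquad s=\frac{r}{1-r},\nonumber\\
&K=\frac{1-r}{\alpha}=\frac1\lambda+\frac{\varepsilon}{1-\varepsilon}.
\end{align}
We write $x^+=\max\{x,0\}$ and $x^-=(-x)^+$.

\subsection{Data Freshness}
Let $\Delta_t(i)$ be the number of slots since the latest arrival, so that $\Delta_t(i)=0$ if a packet arrives in slot $i$. The receiver AoI at the end of slot $i$ is $\Delta_r(i)=\Delta_t(i)+1$ after a delivery, and $\Delta_r(i)=\Delta_r(i-1)+1$ otherwise. We start with an empty buffer, $\Delta_t(0)=0$ and $\Delta_r(0)=1$. The average AoI is
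\begin{align}
\bar\Delta_r=\limsup_{T\to\infty}\frac1T\sum_{i=1}^T\E[\Delta_r(i)].
\end{align}

\subsection{Long-term Average Transmission Cost}
Set $a_i=1$ if a packet is sent in slot $i$ and $a_i=0$ otherwise. A policy may choose $a_i$ at random, using the whole observed history. Its cost is
\begin{align}
\eta=\limsup_{T\to\infty}\frac1T\sum_{i=1}^T\E[a_i],
\end{align}
and its delivery rate is $\nu=p\eta$.

\section{Problem Formulation and Analysis}
For a budget $\eta_{\max}>0$, we consider
\begin{align}
\mathbf{P0:}\quad \Dopt=\inf\ \bar\Delta_r\quad\textnormal{s.t.}\quad\eta\le\eta_{\max}.
\end{align}
With $m=1/(p\eta_{\max})$, the constraint reads $\nu\le1/m$.

\subsection{CMDP Modeling}
The problem is a constrained Markov decision process (CMDP) with state
\begin{align}
(y_i,d_i)=\big(\Delta_t(i)+1,\ \Delta_r(i-1)-\Delta_t(i)\big).
\end{align}
We call $y_i$ the \emph{packet age} and $d_i$ the \emph{gain}. The gain is zero exactly when the buffer is empty, and it does not change while a packet waits. From state $(y,d)$ the slot ends with AoI $x=y$ after a delivery and $x=y+d$ otherwise. The next state is $(1,x)$ with probability $\lambda$ and $(y+1,x-y)$ with probability $1-\lambda$.

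Call a packet a \emph{candidate} if a good slot occurs while it is the newest packet. Only candidates can be delivered, and pLGFS delivers all of them. Let $u_k$ be the arrival slot of the $k$th candidate and $u_k'\ge u_k$ its first good slot, with $u_0'=0$. Define
\begin{align}
J_k=u_k-u'_{k-1}-1,\qquad S_k=u_k'-u_k+1.
\end{align}
The arrival and channel processes restart after each $u'_k$, so the pairs $(J_k,S_k)$ are i.i.d. Let $(J,S)$ be a generic pair. The sum $W=J+S$ is the wait for an arrival followed by the wait for a good slot. Hence $\E[W]=K$ and
\begin{align}
w_j\triangleq\Pr(W=j)=\alpha\sum_{k=0}^{j-1}(1-\lambda)^k\varepsilon^{j-1-k},\label{eq:w}
\end{align}
with $w_j=0$ for $j\le0$.

The event that slot $i$ brings a candidate whose first good slot is $i+y-1$ has probability $\alpha r^{y-1}$, and it is independent of everything before slot $i$. It follows that $\Pr(J=j,S=y)=\Pr(W>j)\,\alpha r^{y-1}$. Therefore $J\ge0$ and $S\ge1$ are \emph{independent}, with
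\begin{align}
\Pr(J=j)=\frac{\Pr(W>j)}{K},\quad \Pr(S=y)=(1-r)r^{y-1}.\label{eq:JS}
\end{align}
In particular, $\E[S]=1+s$ and $K>1+s$.

\subsection{Lower Bound on the AoI}
All our lower bounds come from the following lemma, in which $c$ is a price per delivery.

\begin{lemma}\label{L:bound}
Let $c\ge0$ and let $\phi$ be concave and nondecreasing on $\{1,2,\ldots\}$. Define
\begin{align}
A(y,d)&=\phi(y+d)-\phi(y)-c,\\
H(x)&=x+\phi(x+1)-\phi(x)-\tfrac1K\E[A(S,x)^+].\label{eq:H}
\end{align}
There is a function $\ell\ge0$, with $\ell(y,d,1)=0$ iff $A(y,d)\ge0$ and $\ell(y,d,0)=0$ iff $A(y,d)\le0$, such that every policy satisfies
\begin{align}
\sum_{i=1}^T\E[\Delta_r(i)+cpa_i]={}&\sum_{i=1}^T\E[H(\Delta_r(i))+\ell(y_i,d_i,a_i)]\nonumber\\
&+O(1+\E[\Delta_r(T)]).\label{eq:identity}
\end{align}
Moreover, if $g$ is real and $\Gamma=\sum_{x\ge1}(g-H(x))^+$ is finite, then every policy satisfies
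\begin{align}
\bar\Delta_r+(c+\Gamma)\nu\ge g.\label{eq:LB}
\end{align}
\end{lemma}

\begin{proof}
Put $\Omega(y,d)=p\sum_{k\ge0}r^kA(y+k,d)^+$. By concavity, $A$ and $\Omega$ are nonincreasing in $y$. Also $\Omega(y,0)=0$, $\lambda\Omega(1,x)=\E[A(S,x)^+]/K$, and
\begin{align}
\Omega(y,d)=pA(y,d)^++r\Omega(y+1,d).\label{eq:Om}
\end{align}
Let $h(y,d)=\phi(y+d)-\Omega(y,d)$. If a slot with packet age $y$ ends with AoI $x$, the mean of $x-H(x)+h(\text{next state})$ is
\[
\phi(x)-(1-\lambda)\Omega(y+1,x-y).
\]
Averaging over the channel and using \eqref{eq:Om} gives
\begin{align*}
&\E[\Delta_r(i)+cpa_i-H(\Delta_r(i))+h(y_{i+1},d_{i+1})\mid y_i,d_i,a_i]\\
&\qquad=h(y_i,d_i)+\ell(y_i,d_i,a_i),
\end{align*}
where
\begin{align*}
\ell(y,d,1)&=pA(y,d)^-,\\
\ell(y,d,0)&=\Omega(y,d)-(1-\lambda)\Omega(y+1,d).
\end{align*}
The last expression lies between $\lambda\Omega(y,d)$ and $\Omega(y,d)$, so it is nonnegative and vanishes iff $A(y,d)\le0$. Since $\phi$ is Lipschitz, $|h(y,d)|=O(y+d)$. Summing over $i$ and using $y_{T+1}+d_{T+1}=\Delta_r(T)+1$ proves \eqref{eq:identity}.

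For \eqref{eq:LB}, assume $\bar\Delta_r<\infty$. The AoI increases strictly between deliveries. If $N_T$ packets are delivered by slot $T$, each AoI value therefore occurs at most $N_T+1$ times, and
\[
\sum_{i\le T}H(\Delta_r(i))\ge gT-\Gamma(N_T+1).
\]
We have $\E[N_T]=p\sum_{i\le T}\E[a_i]$. Divide \eqref{eq:identity} by $T$ and let $T\to\infty$ along a sequence on which $\E[\Delta_r(T)]$ is bounded.
\end{proof}

The bound is tight when $H$ is constant. To find such a $\phi$, let $\mathcal C_c$ be the set of convex nonincreasing sequences $\psi$ on $\{1,2,\ldots\}$ with $0\le\psi(x)\le(c-Kx)^+$, and define
\begin{align}
(\mathcal T_c\psi)(x)=\E\big[\big(c-K(x+J)-\psi(S)+\psi(x+W)\big)^+\big].\label{eq:T}
\end{align}
A sequence in $\mathcal C_c$ has fewer than $c/K$ nonzero entries when $c>0$.

\begin{lemma}\label{L:fixed}
For each $c\ge0$, the map $\mathcal T_c$ has a unique fixed point $\psi_c$ in $\mathcal C_c$, and its iterates from zero converge to $\psi_c$. For $\phi(x)=Kx-\psi_c(x)$, the function $H$ is constant and equals
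\begin{align}
g(c)=K+\frac{c-\E[\psi_c(S)]}{K}.\label{eq:g}
\end{align}
The corresponding function
\begin{align}
A_c(y,d)=Kd+\psi_c(y)-\psi_c(y+d)-c
\end{align}
is continuous and nonincreasing in $c$.
\end{lemma}

\begin{proof}
For $\psi\in\mathcal C_c$, the expression inside the positive part in \eqref{eq:T} is convex and nonincreasing in $x$, and it is at most $c-K(x+J)$. Hence $\mathcal T_c$ maps $\mathcal C_c$ into itself.

Take $\psi,\psi'\in\mathcal C_c$, and put $D=\psi'-\psi$ and $D_1=\mathcal T_c\psi'-\mathcal T_c\psi$. Since $D$ is eventually zero, $\mathrm{sp}(D)=\max D-\min D$ defines a metric, under which $\mathcal C_c$ is compact. Outcomes with $K(1+J)\ge c$ contribute nothing to $D_1$. Any other outcome contributes at most
\[
\big(D(x+W)-D(S)\big)^++\big(D(S)-D(x'+W)\big)^+\le\mathrm{sp}(D)
\]
to $D_1(x)-D_1(x')$. Thus $\mathrm{sp}(D_1)\le\Pr(K(1+J)<c)\,\mathrm{sp}(D)$. As $J$ is unbounded, $\mathcal T_c$ is a contraction.

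Next, let $f(d)=\E[A_c(S,d)^-]$. By the independence of $J$ and $S$, the fixed-point equation reads
\begin{align}
\psi_c(x)=\E[f(x+J)].\label{eq:psif}
\end{align}
By \eqref{eq:JS}, $\Pr(J=0)=1/K$ and $\Pr(J=j-1)-\Pr(J=j)=w_j/K$ for $j\ge1$. Therefore
\begin{align*}
K(\psi_c(x)-\psi_c(x+1))&=f(x)-\E[f(x+W)]\\
&=f(x)-\E[\psi_c(x+S)].
\end{align*}
Substituting this and $\E[A_c(S,x)^+]=\E[A_c(S,x)]+f(x)$ into \eqref{eq:H} gives \eqref{eq:g}.

Finally, fix $\gamma>0$. We show by induction that $D_k=\mathcal T_{c+\gamma}^k0-\mathcal T_c^k0$ is nonincreasing with values in $[0,\gamma]$. This holds for $k=0$. We have $D_{k+1}(x)=\E[(U+V)^+-U^+]$, where $U$ is the inner expression of \eqref{eq:T} at $\mathcal T_c^k0$ and $V=\gamma-D_k(S)+D_k(x+W)\in[0,\gamma]$. Both $U$ and $V$ are nonincreasing in $x$. For $V\ge0$, the quantity $(U+V)^+-U^+$ lies in $[0,V]$ and is nondecreasing in both arguments, which completes the induction. In the limit, $\psi_{c+\gamma}-\psi_c$ is nonincreasing with values in $[0,\gamma]$, so $-\gamma\le A_{c+\gamma}-A_c\le0$.
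\end{proof}

The two lemmas give, for every policy and every $c\ge0$,
\begin{align}
\bar\Delta_r+c\nu\ge g(c).\label{eq:weak}
\end{align}
They also show that the set $\{A_c\le0\}$ of states in which silence is optimal grows with the price. This is the monotonicity required for Whittle indexability.

\section{Retry-Limit Packet Scheduling Policy}
This section introduces a class of policies that attains \eqref{eq:weak}, evaluates it, and selects its best member for a given budget.

\subsection{Retry-Limit Policy}
Since $A_c(y,d)$ is nonincreasing in the packet age, a packet that is not worth sending now will not be worth sending later. One decision per packet is therefore enough.

\begin{definition}[Retry-limit policy of order $n$]
A packet that arrives with gain $d\le n$ draws a limit $\tau$ from a distribution $\mu_d$ on $\{0,1,\ldots,n\}\cup\{\infty\}$. A packet with gain $d>n$ has $\tau=\infty$. The packet is sent in every slot until it is delivered, is replaced, or has been sent $\tau$ times.
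\end{definition}

Let $P_j$ be the long-run fraction of slots with $\Delta_r=j$. Below, $\sum_{d,\tau}$ runs over $1\le d\le n$ and $0\le\tau\le n$. For an array $z=(z_{d,\tau})$, put
\begin{align}
L_j(z)=w_j+\sum_{d,\tau}r^\tau z_{d,\tau}\,(w_{j-d-\tau}-w_{j-\tau}).
\end{align}

\begin{lemma}\label{L:pmf}
Consider a retry-limit policy of order $n$, and set $z_{d,\tau}=P_d\,\mu_d(\tau)$. Then $P_j>0$ and
\begin{align}
P_j=L_j(z)\quad\textnormal{for all }j\ge1.\label{eq:pmf}
\end{align}
The first $n$ of these linear equations determine $P_1,\ldots,P_n$ uniquely. The averages defining $\bar\Delta_r$ and $\nu$ converge, and
\begin{align}
\bar\Delta_r=K+\sum_{d,\tau}d\,r^\tau z_{d,\tau},\quad
K\nu=1-\sum_{d,\tau}r^\tau z_{d,\tau}.\label{eq:perf}
\end{align}
\end{lemma}

\begin{proof}
Let $G_k$ and $\tau_k$ be the gain and the limit of the $k$th candidate. This candidate is delivered iff $S_k\le\tau_k$, so
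\begin{align}
G_{k+1}=G_k\mathbf 1\{S_k>\tau_k\}+S_k+J_{k+1}.\label{eq:chain}
\end{align}
The pair $(S_k,J_{k+1})$ is independent of the gains and limits up to index $k$. Hence $(G_k)$ is a Markov chain, say with kernel $Q$. Because $S$ is geometric,
\[
\Pr(S_k>\tau,\ S_k+J_{k+1}=j)=r^\tau w_{j-\tau}.
\]
So \eqref{eq:pmf} is the stationarity equation for a sequence of total mass one.

From any state, the chain exceeds $n$ after one step with probability at least $\xi=\Pr(W>n)>0$, and its following state then has the law of $W$. Thus $Q^2(d,j)\ge\xi w_j$. The chain therefore has a unique stationary law, which is positive, and $Q^2$ contracts the $\ell_1$ norm of zero-sum sequences by the factor $1-\xi$. Any solution of the first $n$ equations, extended by \eqref{eq:pmf}, is a summable invariant sequence with sum one. By the contraction it equals the stationary law.

Slot $i$ brings a candidate with probability $1/K$, independently of $\Delta_r(i-1)$, which is then its gain. For any $F\ge0$ of at most linear growth,
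\[
\E\Big[\sum_{k:\,u_k\le T}F(G_k)\Big]=\frac1K\sum_{i=1}^T\E[F(\Delta_r(i-1))].
\]
The process regenerates whenever $G_k>n$. Cycles have finite mean length and reward, since $G_{k+1}\le n+S_k+J_{k+1}$. By the renewal-reward theorem, the left side divided by $T$ tends to $1/K$ times the stationary mean of $F(G)$. Hence $(P_j)$ is the stationary law and $\bar\Delta_r$ is its mean. Taking means in \eqref{eq:chain} gives the first part of \eqref{eq:perf}. Candidates occur at rate $1/K$ and a fraction $\sum_{d,\tau}r^\tau z_{d,\tau}$ of them is rejected, which gives the second part.
\end{proof}

The single threshold policy of \cite{jixu} with threshold $\delta\ge1$ uses $\tau=0$ for $d<\delta$ and $\tau=\infty$ for $d\ge\delta$. The choice $\delta=1$ is pLGFS. Write $\beta(\delta)=1/\nu$. For $j<\delta$, \eqref{eq:pmf} and \eqref{eq:perf} give the renewal equation
\[
P_j=\frac{K}{\beta(\delta)}w_j+\sum_{d<j}P_d\,w_{j-d}.
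\]
The generating function $\hat w$ of \eqref{eq:w} satisfies
\[
\frac{\hat w(\zeta)}{1-\hat w(\zeta)}=\frac{\alpha\zeta}{(1-\zeta)(1-r\zeta)}.
\]
Hence $P_j=(1-r^j)/\beta(\delta)$ for $j<\delta$, as in \cite[Lemma~1]{jixu}, and
\begin{align}
\beta(\delta)&=K+\sum_{d=1}^{\delta-1}(1-r^d)\ \ge\ \delta,\label{eq:beta}\\
\bar\Delta_r(\delta)&=K+\frac1{\beta(\delta)}\sum_{d=1}^{\delta-1}d(1-r^d).\label{eq:Ddelta}
\end{align}
The inequality in \eqref{eq:beta} follows from $K>1+s$.

\subsection{Selection of the Retry Limits}
If $m\le K$, pLGFS is feasible and $\Dopt=K$, by \eqref{eq:weak} with $c=0$. The next theorem covers all other budgets.

\begin{theorem}\label{T:opt}
Let $m>K$ and $n=\lceil4m^2/K\rceil$. Then
\begin{align}
\Dopt=\max_{0\le c\le Kn}\{g(c)-c/m\},\label{eq:dual}
\end{align}
and $\Dopt$ is the value of the linear program
\begin{align}
\mathbf{P1:}\quad\min_{z\ge0}\quad&K+\sum_{d,\tau}d\,r^\tau z_{d,\tau}\nonumber\\
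\textnormal{s.t.}\quad&\sum_{\tau=0}^nz_{j,\tau}\le L_j(z),\quad 1\le j\le n,\label{eq:LPcon}\\
&\sum_{d,\tau}r^\tau z_{d,\tau}\ge1-K/m.\label{eq:LPbud}
\end{align}
Every solution $z$ of $\mathbf{P1}$ gives an optimal retry-limit policy, with $\mu_d(\tau)=z_{d,\tau}/L_d(z)$ for $\tau\le n$ and the remaining mass at $\infty$. Its AoI distribution is $P_j=L_j(z)$. For a maximizer $c$ in \eqref{eq:dual}, one optimal policy transmits whenever $A_c(y,d)>0$ and is silent whenever $A_c(y,d)<0$.
\end{theorem}

\begin{proof}
Every policy of order $n$ gives an array $z\ge0$ satisfying \eqref{eq:LPcon}. Conversely, take such an array and define $\mu_d$ as stated, arbitrarily if $L_d(z)=0$. Then $(L_j(z))_{j\le n}$ solves the first $n$ equations of Lemma~\ref{L:pmf} for this policy. By uniqueness, $L_j(z)=P_j>0$. In view of \eqref{eq:perf}, $\mathbf{P1}$ is exactly $\mathbf{P0}$ restricted to policies of order $n$. By \eqref{eq:weak}, it remains to find a feasible $z$ with objective value $g(c)-c/m$ for some $c\in[0,Kn]$.

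For $c\le Kn$, let $\pi_c$ be the policy that transmits a buffered packet iff $A_c(y,d)\ge0$. We have $A_c(y,d)\ge Kd-c\ge0$ for $d>n$. Also, $A_c(y,d)$ is nonincreasing in $y$ and constant for $y>n$. So $\pi_c$ is one of the finitely many deterministic retry-limit policies of order $n$. Its averages converge, which implies $\E[\Delta_r(T)]=o(T)$. It makes $\ell$ vanish, so \eqref{eq:identity} shows that it attains equality in \eqref{eq:weak}.

Consequently, $g$ is a minimum of finitely many affine functions on $[0,Kn]$. By Lemma~\ref{L:fixed}, $\pi_c$ changes monotonically with $c$, hence finitely often. Between changes, the slope of $g$ is the delivery rate of $\pi_c$.

For $c\le K$ we have $\psi_c=0$, so the slope is $1/K>1/m$. At the other end, apply \eqref{eq:weak} to the threshold $\delta=\lceil\sqrt{2c}\,\rceil$. By \eqref{eq:beta} and \eqref{eq:Ddelta},
\[
g(c)\le K+\frac\delta2+\frac c\delta\le K+\sqrt{2c}+\frac12 .
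\]
Every policy has $\bar\Delta_r\ge K$. So a policy that attains $g(c)$ at $c=Kn\ge4m^2$ has
\[
\nu\le\frac1{\sqrt2\,m}+\frac1{8m^2}<\frac1m .
\]

Thus any maximizer $c$ of $g(c)-c/m$ lies in the interior of $[0,Kn]$. The policies used just below and just above $c$ both attain $g(c)$, and their delivery rates lie on the two sides of $1/m$. A convex combination of their arrays satisfies \eqref{eq:LPcon}, satisfies \eqref{eq:LPbud} with equality, and has objective value $g(c)-c/m$. For each gain, the resulting policy randomizes between the limits of these two policies. By the continuity of $A_c$, both of them follow the sign of $A_c(y,d)$ wherever it is nonzero.
\end{proof}

\section{Optimality Gap of the Single Threshold Policy}
To use the whole budget, \cite{jixu} randomizes between two adjacent thresholds, which interpolates linearly between their (cost, AoI) pairs. Let $\Dst$ denote the resulting AoI. For $m\le K$ it equals $K=\Dopt$. For $m>K$, choose the integer $\theta\ge1$ with $\beta(\theta)\le m\le\beta(\theta+1)$. By \eqref{eq:beta} and \eqref{eq:Ddelta}, the thresholds $\theta$ and $\theta+1$ both lie on the line
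\begin{align}
\Dst=K+\theta-\frac{c_\theta}{m},\quad c_\theta=K\theta+\sum_{d=1}^{\theta-1}(\theta-d)(1-r^d).\label{eq:ST}
\end{align}

\subsection{Uniform Bounds}
\begin{theorem}\label{T:gap}
For all $0<\lambda,\varepsilon<1$ and all $\eta_{\max}>0$,
\begin{align}
\max\Big\{\frac{\Dst}{1.03},\ \Dst-s\Big\}\le\Dopt\le\Dst .
\end{align}
\end{theorem}

\begin{proof}
Assume $m>K$ and put $b=\theta-1$.

\emph{Step 1: a family of lower bounds.} Let $\psi(x)=\sum_{j\ge x}(\theta-j)^+$. This sequence is convex and nonincreasing, its decrements are at most $b$, and $c_\theta=K\theta+\E[\psi(S)]$. Put
\[
Z=\frac{\psi(S)-\E[\psi(S)]}{K}.
\]
Apply Lemma~\ref{L:bound} with $\phi(x)=Kx-\psi(x)$ and $c=c_\theta+Kt$, where $t\ge0$. Then $A(S,x)\le K(x-\theta+Z-t)$, so
\[
H(x)\ge K+\theta+(x-\theta)^+-\E[(x-\theta+Z-t)^+].
\]
Now \eqref{eq:LB} with $g=K+\theta$ gives $\Dopt\ge\Dst-B(t)/m$, where
\begin{align}
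B(t)=Kt+\sum_{k\in\mathbb Z}\big(\E[(k+Z-t)^+]-k^+\big)^+.\label{eq:B}
\end{align}
Since $Z\le(\psi(1)-\E[\psi(S)])/K\le bs/K$, we have
\begin{align}
B(bs/K)=bs.\label{eq:bs}
\end{align}
As $m\ge\beta(\theta)>b$, the additive bound follows. If $b=0$ there is no gap, so let $b\ge1$. It remains to find $t$ with $\frac{103}{3}B(t)\le m\Dst$.

\emph{Step 2: a lower bound on $m\Dst$.} The Cauchy--Schwarz inequality gives $\sqrt\alpha+\sqrt r\le1$. Hence $K\ge(1+\sqrt r)/(1-\sqrt r)$, that is, $\sqrt r\le(K-1)/(K+1)$. It follows that
\begin{align}
s\le\frac{(K-1)^2}{4K},\quad s(s+1)\le\frac{K^2}{16},\quad \ln\frac1r\ge\frac4K.\label{eq:par}
\end{align}
By \eqref{eq:ST}, $m\Dst$ increases with $m$. Using $\sum_{d\ge1}r^d=s$ and $\sum_{d\ge1}dr^d=s(s+1)$, we obtain
\begin{align*}
m\Dst&\ge\beta(\theta)\bar\Delta_r(\theta)=K^2+\sum_{d=1}^b(K+d)(1-r^d)\\
&\ge K^2+bK+\frac{b(b+1)}2-Ks-s(s+1)\\
&\ge\Lambda\triangleq\frac{b^2}2+bK+\frac{11K^2}{16}+\frac{b+K}2-\frac14 .
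\end{align*}
By the arithmetic--geometric mean inequality,
\begin{align}
\Lambda\ge\big(1+\sqrt{11/8}\,\big)bK>\frac{103}{3}\cdot\frac{bK}{16}.\label{eq:easy}
\end{align}

\emph{Step 3: comparison with an exponential variable.} Let $X$ be exponential with mean one, and let $v=b/4$. We claim that every convex $F$ of at most linear growth satisfies
\begin{align}
\E[F(Z)]\le\E[F(v(1-X))].\label{eq:cx}
\end{align}
Put $Z'=b(\E[S]-S)/K$. Both $Z$ and $Z'-Z$ are nonincreasing functions of $S$ with mean zero. With $F'$ the right derivative, Chebyshev's association inequality gives
\[
\E[F(Z')]-\E[F(Z)]\ge\E[F'(Z)(Z'-Z)]\ge0 .
\]
Next let $\sigma=1/\ln(1/r)$ and realize $S$ as $1+\lfloor\sigma X\rfloor$. The fractional part of $\sigma X$ is independent of $S$, so $Z'=\E[(b\sigma/K)(1-X)\mid S]$. Jensen's inequality gives $\E[F(Z')]\le\E[F((b\sigma/K)(1-X))]$. Finally, $\E[F(u(1-X))]$ is convex in $u$ and minimized at $u=0$, and $b\sigma/K\le v$ by \eqref{eq:par}. This proves \eqref{eq:cx}.

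\emph{Step 4: choice of $t$.} There are three cases.
\begin{itemize}
\item \emph{Case 1: $K\le2$.} Here $s\le K/16$ by \eqref{eq:par}, so \eqref{eq:bs} and \eqref{eq:easy} suffice.

\item \emph{Case 2: $K>2$ and $b\le3$.} Take $t=0$ and use \eqref{eq:cx}. Since $v\le3/4$, the terms of \eqref{eq:B} with $k<0$ vanish. The term with $k\ge0$ is at most $\E[(vX-v-k)^+]=ve^{-1-k/v}$. Hence
\[
B(0)\le\frac{v}{e-e^{1-1/v}}\le\frac{v}{e-e^{-1/3}}<\frac b8<\frac{bK}{16},
\]
and \eqref{eq:easy} suffices again.

\item \emph{Case 3: $K>2$ and $b\ge4$.} Take $t=ve^{-2}$ and put $Y=v(1-e^{-2}-\min\{X,2\})$. Then $Y\ge v(1-X)-t$, $\E[Y]=0$ and $\E[Y^2]=v^2(1-4e^{-2}-e^{-4})$. By \eqref{eq:cx}, the $k$th term of \eqref{eq:B} is at most $\E[(k+Y)^+]-k^+$, which is nonnegative. Because $\E[Y]=0$, these bounds sum to
\[
\E\Big[\frac{|Y|}2+\sum_{k\ge1}(|Y|-k)^+\Big]\le\frac{\E[Y^2]}2+\frac18 .
\]
Indeed, the function of $Y$ in brackets interpolates $Y^2/2$ linearly between the integers. Therefore
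\[
B(t)\le\frac{e^{-2}}4bK+\frac{1-4e^{-2}-e^{-4}}{32}b^2+\frac18 ,
\]
so $\frac{103}3B(t)\le1.162\,bK+0.473\,b^2+4.3$. It follows that $\Lambda-\frac{103}3B(t)$ is at least
\[
0.027(b-3K)^2+0.4445K^2+\frac{b+K}2-4.55 .
\]
This is positive for $K>2$ and $b\ge4$.\qedhere
\end{itemize}
\end{proof}

\subsection{Budgets with No Gap}
For $\delta\ge2$, put $\kappa_\delta=\sum_{d=1}^{\delta-1}(\delta-1-d)(1-r^d)$.

\begin{theorem}\label{T:exact}
We have $\Dst=\Dopt$ if and only if either $m\le\beta(2)$, or $m=\beta(\delta)$ for an integer $\delta\ge3$ such that
\begin{align}
\frac{(\delta-1)(\delta-2)}2+\frac{(\delta-1)(K-\kappa_\delta)}{\beta(\delta)}\le K.\label{eq:crit}
\end{align}
Condition \eqref{eq:crit} holds if $\delta(\delta-1)\le2K$ and fails if $(\delta-1)(\delta-2)>2K$.
\end{theorem}

\begin{proof}
The range $m\le\beta(2)$ is covered by the case $b=0$ above. Fix $\delta\ge2$ and write $M=\delta-1$. We claim that the threshold $\delta$ attains equality in \eqref{eq:weak} iff, for some $t\ge0$,
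\begin{align}
&c=KM+\kappa_\delta+t\beta(\delta),\label{eq:cform}\\
&KM+\tfrac12M(M-1)+tM\le c\le K\delta.\label{eq:range}
\end{align}
For $t\ge0$, let $\psi(x)=\sum_{j=x}^M(M+t-j)$, which is zero for $x\ge\delta$. Then \eqref{eq:cform} says $c=K(M+t)+\E[\psi(S)]$, and the left side of \eqref{eq:range} is $KM+\psi(1)$.

Suppose that the threshold $\delta$ attains equality. Each state $(y,d)$ with $d\ge1$ has long-run frequency at least $\lambda P_dr^{y-1}>0$. By \eqref{eq:identity}, $\ell$ vanishes at the chosen action in all these states. So $A_c(y,d)\ge0$ for $d\ge\delta$ and $A_c(y,d)\le0$ for $d<\delta$. Then \eqref{eq:psif} gives $\psi_c(x)=0$ for $x\ge\delta$, while $H\equiv g(c)$ gives $\psi_c(x)-\psi_c(x+1)=g(c)-K-x$ for $x<\delta$. Hence $\psi_c=\psi$ with $t=g(c)-K-M=\psi_c(M)\ge0$. Now \eqref{eq:g} is \eqref{eq:cform}, and $A_c(1,M)\le0\le A_c(\delta,\delta)$ is \eqref{eq:range}.

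Conversely, assume \eqref{eq:cform} and \eqref{eq:range}. The function $\phi(x)=Kx-\psi(x)$ is concave and nondecreasing. It gives $A(y,d)\le A(1,M)\le0$ for $d<\delta$ and $A(y,d)\ge K\delta-c\ge0$ for $d\ge\delta$. Substitution in \eqref{eq:H} shows $H\equiv K+M+t$. By Lemma~\ref{L:bound}, the threshold $\delta$ minimizes $\bar\Delta_r+c\nu$. This proves the claim.

Since $\beta(\delta)>M$ and $\kappa_\delta\le M(M-1)/2$, conditions \eqref{eq:cform} and \eqref{eq:range} amount to
\begin{align}
0\le\frac{M(M-1)/2-\kappa_\delta}{\beta(\delta)-M}\le t\le\frac{K-\kappa_\delta}{\beta(\delta)}.\label{eq:trange}
\end{align}
Such a $t$ exists iff \eqref{eq:crit} holds, and the threshold $\delta$ is then optimal for $m=\beta(\delta)$. The last sentence of the theorem follows because $(K-\kappa_\delta)/\beta(\delta)$ is at most one, and is nonnegative under \eqref{eq:crit}.

Finally, suppose $m>\beta(2)$ and $\Dst=\Dopt$, and let $c$ be a maximizer in \eqref{eq:dual}. Every threshold used with positive weight must attain $g(c)$. If both $\theta\ge2$ and $\theta+1$ were used, \eqref{eq:range} would give $K\theta+\theta(\theta-1)/2\le c\le K\theta$, which is impossible. So $m=\beta(\delta)$ for some $\delta\ge3$, and \eqref{eq:crit} holds.
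\end{proof}

\subsection{Tight Resource Constraint}
For small budgets it is nearly optimal never to retransmit. Let $m\ge1/\alpha$, and now write
\[
m-1/\alpha=\theta-1+\rho,\qquad\theta\in\{1,2,\ldots\},\quad0\le\rho<1 .
\]
Consider the policy that sends a packet only in its arrival slot, and only if its gain reaches a threshold. After each delivery the threshold is redrawn: it is $\theta+1$ with probability $\rho$ and $\theta$ otherwise. This is the kind of threshold rule used in \cite{ceran,hsu,nino}. The times between deliveries are i.i.d., with mean $m$ and variance $(1-\alpha)/\alpha^2+\rho(1-\rho)$. So the policy meets the budget, and its average AoI is
\begin{align}
\Dfr=\frac{m+1}2+\frac1{2m}\Big(\frac{1-\alpha}{\alpha^2}+\rho(1-\rho)\Big).\label{eq:F}
\end{align}

\begin{theorem}\label{T:tight}
For $m\ge1/\alpha$,
\begin{align}
\Dfr-\frac s\alpha\,e^{3-\alpha^2m}\le\Dopt\le\Dfr .\label{eq:tight}
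\end{align}
Consequently, for fixed $\lambda$ and $\varepsilon$,
\begin{align}
\sup_{\eta_{\max}>0}(\Dst-\Dopt)=\lim_{\eta_{\max}\to0}(\Dst-\Dopt)=s .\label{eq:sharp}
\end{align}
\end{theorem}

\begin{proof}
Put $b=\theta-1$, $\bar g=\theta+1/\alpha$ and $c=\theta/\alpha+\theta b/2$. Expanding \eqref{eq:F} gives $\Dfr=\bar g-c/m$, so $g(c)\le\bar g$ by \eqref{eq:weak}.

We first bound the AoI tail under the policy $\pi_c$, taken with any order $n\ge c/K$. If $A_c(1,d)<0$, then $A_c(y,d)<0$ for all $y$, and \eqref{eq:H} gives $g(c)\ge d+K>d+1$. Hence $\pi_c$ sends every new packet with gain at least $\lfloor\bar g\rfloor$. The event $\Delta_r(i)\ge\lfloor\bar g\rfloor+j$ thus requires that none of the last $j$ slots was a good slot with an arrival. Its probability is at most $(1-\alpha)^j$. For every real $u$, it follows that
\begin{align}
\Pr(\Delta_r(i)>\bar g+u)\le e^{-\alpha u}.\label{eq:tail}
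\end{align}

Now use Lemma~\ref{L:bound} with the same price and with $\phi(x)=x/\alpha-\sum_{j\ge x}(\theta-j)^+$. Then $A(1,x)^+=(x-\theta)^+/\alpha$, and $A(y,x)\le(x-\theta)/\alpha-b$ for $y\ge2$. Since $\Pr(S=y)/K=\alpha r^{y-1}$,
\[
H(x)\ge\bar g-s\,(x-\theta-\alpha b)^+ .
\]
Integrating \eqref{eq:tail} over $u\ge\alpha b-1/\alpha$ gives
\[
\E[(\Delta_r(i)-\theta-\alpha b)^+]\le\frac{e^{1-\alpha^2b}}\alpha\le\frac{e^{3-\alpha^2m}}\alpha ,
\]
where we used $b>m-1/\alpha-1$. Applying \eqref{eq:identity} to $\pi_c$ yields $g(c)\ge\bar g-(s/\alpha)e^{3-\alpha^2m}$. Together with $\Dopt\ge g(c)-c/m$, this proves \eqref{eq:tight}.

As $m\to\infty$, the threshold in \eqref{eq:ST} satisfies $\theta=m+O(1)$ and $c_\theta=K\theta+\theta(\theta-1)/2-s\theta+O(1)$. Hence $\Dst=(m+1)/2+s+O(1/m)$. On the other hand, $\Dopt=(m+1)/2+O(1/m)$ by \eqref{eq:tight}. With Theorem~\ref{T:gap}, this proves \eqref{eq:sharp}.
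\end{proof}

\section{Numerical Results}\label{S:num}
The values in this section are evaluated from the formulas above, without simulation. We compare them with the lower bound of \cite{jixu}, which is $\frac12\big(\max\{1/\lambda,m\}+1\big)$. For $\lambda=p\to0$ and $\eta_{\max}=1$, the ratio of $\Dopt=2/\lambda-1$ to that bound tends to four.

First take $\lambda=0.5$ and $\varepsilon=0.2$, the setting of \cite{jixu}. Then $K=2.25$, $r=0.1$, $\beta(2)=3.15$ and $\beta(3)=4.14$. Condition \eqref{eq:crit} holds for $\delta=3$ and fails for $\delta\ge4$. So the single threshold policy is optimal for $m\le3.15$ and for $m=4.14$, and for no other budget.

\begin{table}[htbp]
\centering
\caption{Vertices of the optimal tradeoff for $m\le4.14$ ($\lambda=0.5$, $\varepsilon=0.2$). The limit for gain $d$ is $\tau_d$, with $\tau_d=\infty$ for $d\ge3$.}
\label{tab}
\begin{tabular}{ccccc}
\hline
$(\tau_1,\tau_2)$ & $\eta_{\max}$ & $\Dopt$ & $\Dst$ & Bound in \cite{jixu}\\
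\hline
$(\infty,\infty)$ & 0.5556 & 2.2500 & 2.2500 & 1.6250\\
$(0,\infty)$ & 0.3968 & 2.5357 & 2.5357 & 2.0750\\
$(0,1)$ & 0.3800 & 2.5962 & 2.6082 & 2.1446\\
$(0,0)$ & 0.3019 & 2.9457 & 2.9457 & 2.5700\\
\hline
\end{tabular}
\end{table}

Table~\ref{tab} contains one vertex that no single threshold reaches. By Lemma~\ref{L:pmf}, the limits $(0,1)$ give $\bar\Delta_r=135/52$ and $\nu=83/273$. This policy ties with the threshold $2$ at $c=4.5$ and with the threshold $3$ at $c=1197/214\approx5.5935$. By \eqref{eq:trange}, those thresholds are optimal at those prices, so the policy is optimal at all prices in between. In particular, skipping a new packet of gain $d=2$ becomes optimal only at $c\approx5.5935$. The closed-form index of \cite{sun19,tang}, divided by $p$, places this point at $Kd+d(d-1)/2=5.5$.

Next take $\lambda=\varepsilon=1/2$ and $\eta_{\max}=1/12$, so that $K=3$, $r=\alpha=1/4$ and $m=24$. In \eqref{eq:ST} we have $\theta=22$ and $c_{22}<297-62/9$, which gives $\Dst>12.912$. By \eqref{eq:F}, $\Dopt\le\Dfr=12.75$. Combining this with Theorem~\ref{T:gap},
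\begin{align}
1.0127<\sup_{\lambda,\varepsilon,\eta_{\max}}\frac{\Dst}{\Dopt}\le1.03 .\label{eq:sup}
\end{align}

\section{Conclusion}
We determined the optimal tradeoff between the average AoI and the transmission cost for Bernoulli arrivals, independent erasures, a unit buffer and instantaneous feedback. A retry-limit policy attains it, and a finite linear program gives the limits. The simpler single threshold policy loses at most $3\%$ and at most $r/(1-r)$ slots, and the additive bound is sharp.

The exact value of the supremum in \eqref{eq:sup} remains open, and at intermediate budgets our solution is a linear program rather than a closed formula. The reduction to candidates uses the memorylessness of the arrivals and of the channel, so correlated erasures and delayed feedback will need further ideas.

\end{document}
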